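# The exact complexity of proximal-based decomposition methods with warm-started inner solvers for monotone variational inequalities with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal-based decomposition methods reduce a separable monotone variational inequality (VI) to a fixed-point problem for a nonexpansive map, whose evaluation requires solving sub-VIs. We ask how an inner solver for these sub-VIs is best used when its $k$th call reduces the error of any starting point by a known factor $q_k<1$. For the parallel methods, and for the alternating methods with one sub-VI solved exactly, we give an anchored, warm-started scheme whose fixed-point residual after $N$ calls is at most $2D/(1+\sum_{k<N}\frac{1-q_k}{1+q_k})$. Here $D$ bounds the initial distance to the fixed points. The iterates converge whenever $\sum_k(1-q_k)=\infty$. The bound is exactly optimal over nonexpansive maps in dimension at least $3N+2$, among deterministic methods that access the map only through the solver. We also find the exact optimal bound for contractions. When each sub-VI has its own solver with a constant factor, we determine the optimal leading constants, in the same sense, for parallel and for alternating calls.

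**Keywords:** Variational inequality, decomposition, inexact solution, warm start, Halpern iteration, complexity.

## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be nonempty closed convex sets in Euclidean spaces, and let $f$ and $g$ be monotone mappings on them. We study the VI with the operator $(f(x),g(y))$ over the set $\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$, in its primal-dual form

$$A^T\lambda\in F_1(x),\qquad B^T\lambda\in F_2(y),\qquad Ax+By=b. \tag{1.1}$$

Here $F_1=f+N_{\mathcal X}$ and $F_2=g+N_{\mathcal Y}$, where $N_{\mathcal X}$ and $N_{\mathcal Y}$ are the normal cone operators.

A proximal-based decomposition method replaces (1.1) by a sequence of strongly monotone sub-VIs in $x$ and in $y$. These are treated either in parallel [5] or alternately [14]. He and Yuan [15] placed four such methods in one framework and examined how accurately the sub-VIs must be solved. They obtained convergence under square-summable relative errors. They also allowed a constant relative error, provided that the approximate solution comes with a residual vector and is followed by a correction step. Corrections of this kind appear in [25] and, for other splitting methods, in [2, 10]. In general they cannot simply be omitted [11].

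Such criteria are sufficient conditions. They do not tell us how many inner iterations to spend on a sub-VI, where to start them, or what inexactness must cost. A fixed number of inner iterations is known to suffice for linear subproblems with suitable symmetric preconditioners [3], and under strong convexity if that number is large enough [19, 20].

For exact solves, the complexity is known. The iteration of Halpern [13] gives the fixed-point residual $2D/(N+1)$ after $N$ evaluations of a nonexpansive map [16, 18]. Park and Ryu [24] proved this optimal and found the counterpart for contractions. The inexact Halpern methods in [1, 7, 17, 26] use tolerances that tend to zero, and the resulting bounds on the inner work in [1, 7] contain a logarithmic factor.

We determine the exact complexity when evaluations are replaced by calls of an inner solver that contracts the error by a factor $q_k$. For a $\rho$-Lipschitz map in high enough dimension, the smallest residual that a deterministic method can guarantee after $N$ calls is $\mathcal E_ND$, where

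$$\mathcal E_N=\frac{2}{1+\sum_{k<N}\frac{1-q_k}{1+q_k}}\quad(\rho=1),\qquad\quad \mathcal E_N=\frac{(1-\rho^2)\pi_N}{1-\rho\pi_N}\quad(0<\rho<1), \tag{1.2}$$

and $\pi_N=\prod_{k<N}\frac{\rho+q_k}{1+\rho q_k}$. Thus, for $\rho=1$, a call with factor $q$ is worth exactly $(1-q)/(1+q)$ exact evaluations. The factors need not be small, and one inner iteration per sub-VI is optimal if every such iteration contracts. The case $q_k\equiv0$ is the theorem of [24].

We also return to the comparison of parallel and alternating methods in [15]. With two inner solvers, the asymptotic worst-case advantage of alternating is the factor

$$\frac{L_1+L_2}{L_1+L_2-1},\qquad L_i=\frac{1+q_i}{1-q_i}.$$

It equals $2$ for exact solves and tends to $1$ as either factor tends to $1$.

Several ingredients have precedents. Extrapolation is used in the reflected gradient method [21], and together with anchoring in [4]. Prediction along exact Halpern orbits is analyzed in [27]. The ratio $(1+q)/(1-q)$ also multiplies the condition number in the analysis of steepest descent with inexact directions [6]. Our lower bounds use the resisting-oracle technique [23], with the shift of [24] replaced by an orthogonal Hessenberg matrix [12].

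Section 2 describes the framework and the main algorithm. Section 3 proves the upper and lower bounds, Section 4 proves convergence of the iterates, and Section 5 concludes. We assume throughout that (1.1) has a solution and that $F_1,F_2$ are maximal monotone. The latter holds if $f$ and $g$ are continuous.

## 2 The framework of decomposition methods with warm-started inner solvers

Fix $\beta>0$ and positive definite matrices $H_1\succeq\beta A^TA$ and $H_2\succeq\beta B^TB$. Let $x(h)$ and $y(h)$ denote the unique solutions of the sub-VIs

$$h\in F_1(x)+H_1x,\qquad\qquad h\in F_2(y)+H_2y. \tag{2.1}$$

Choose matrices with $C_1^TC_1=H_1-\beta A^TA$ and $C_2^TC_2=H_2-\beta B^TB$, omitting the corresponding rows below if a right-hand side vanishes. Put

$$K_1=\begin{pmatrix}\sqrt\beta A\\ C_1\\ 0\end{pmatrix},\quad K_2=\begin{pmatrix}\sqrt\beta B\\ 0\\ C_2\end{pmatrix},\quad \hat b=\begin{pmatrix}\sqrt\beta\, b\\ 0\\ 0\end{pmatrix},\quad J=\operatorname{diag}(I,-I,-I),$$

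and define

$$T_1z=z-2K_1x(K_1^Tz),\qquad T_2w=J\big(w+2\hat b-2K_2\,y(K_2^T(w+\hat b))\big),\qquad T=T_2T_1.$$

The following lemma is a form of the known relation between these methods and Douglas–Rachford splitting [8, 9].

**Lemma 2.1** *The maps $T_1,T_2$ are nonexpansive, and $T$ has a fixed point. For $z=(z_0,z_1,z_2)$, let*

$$\bar x=x(K_1^Tz),\quad \bar\lambda=\sqrt\beta z_0-\beta A\bar x,\quad \bar y=y(K_2^T(T_1z+\hat b)),\quad (\delta_0,\delta_1,\delta_2)=\tfrac12(Tz-z).$$

*Then $\sqrt\beta(A\bar x+B\bar y-b)=-\delta_0$ and*

$$A^T\bar\lambda-C_1^T\delta_1\in F_1(\bar x),\qquad B^T\bar\lambda+\sqrt\beta B^T\delta_0-C_2^T\delta_2\in F_2(\bar y). \tag{2.2}$$

**Proof.** Since $K_1^TK_1=H_1$, we have $K_1^T(z-K_1\bar x)\in F_1(\bar x)$. For two points $z,z'$, monotonicity gives $\langle z-z',K_1(\bar x-\bar x')\rangle\ge\|K_1(\bar x-\bar x')\|^2$. Hence $T_1$ is nonexpansive, and the same argument applies to $T_2$.

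Substitution gives the formula for $\delta_0$, as well as $\delta_1=C_1\bar x-z_1$ and $\delta_2=C_2\bar y-z_2$. Then (2.2) restates (2.1). Finally, a solution $(x^*,y^*,\lambda^*)$ of (1.1) gives the fixed point $(\lambda^*/\sqrt\beta+\sqrt\beta Ax^*,\,C_1x^*,\,C_2y^*)$. □

Thus $\|Tz-z\|$ bounds the violation of (1.1) at $(\bar x,\bar y,\bar\lambda)$.

Write $z=((\lambda-\beta(By-b))/\sqrt\beta,\,C_1x,\,C_2y)$. The step $z\mapsto\frac12(z+Tz)$ then updates $x$, $\lambda$ and $y$ in turn. Up to the names of the two blocks, this is the alternating method of [15].

The parallel methods arise from the same construction with $(x,y)$ as the first block and an empty second block. This requires $\operatorname{diag}(H_1,H_2)\succeq\beta(A,B)^T(A,B)$. In that case $T_1$ contains the two independent sub-VIs (2.1), and $T_2$ is a known affine isometry.

**Table 1.** The parallel (PDM) and alternating (ADM) methods of [15]

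| Method | $H_1$ | $H_2$ | Restrictions in [15] |
|---|---|---|---|
| PDM1 | $rI$ | $sI$ | $r>2\beta\Vert A^TA\Vert,\ s>2\beta\Vert B^TB\Vert$ |
| PDM2 | $rI+\beta A^TA$ | $sI+\beta B^TB$ | $r>\beta\Vert A^TA\Vert,\ s>\beta\Vert B^TB\Vert$ |
| ADM1 | $rI$ | $sI$ | $r>\beta\Vert A^TA\Vert,\ s>\beta\Vert B^TB\Vert$ |
| ADM2 | $rI+\beta A^TA$ | $sI+\beta B^TB$ | $r>0,\ s>0$ |

In each row, the restrictions imply the required matrix inequalities. The classical alternating direction method, which is ADM2 with $r=s=0$, is covered when $A$ and $B$ have full column rank.

An *inner solver with factor $q\in[0,1)$* for the first sub-VI receives $h$ and any starting point $x^\circ$. It returns $\tilde x$ with

$$\|\tilde x-x(h)\|_{H_1}\le q\,\|x^\circ-x(h)\|_{H_1}. \tag{2.3}$$

The definition for the second sub-VI is the same. We make three remarks.

First, (2.3) is easy to meet. Suppose that $H_1=rI$ and that $f$ is $L_f$-Lipschitz. Projecting $x^\circ$ onto $\mathcal X$ and taking one projection step of length $r/(r^2+L_f^2)$ gives $q=L_f/\sqrt{r^2+L_f^2}$.

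Second, (2.3) can be enforced by a residual test. Suppose that $h+\xi\in F_1(x')+H_1x'$ and $\|H_1^{-1}\xi\|_{H_1}\le q\|x'-x^\circ\|_{H_1}$. Monotonicity gives $\|x'-x(h)\|_{H_1}\le q\|x'-x^\circ\|_{H_1}$. Expanding squares then shows that $\tilde x=x^\circ+(1-q^2)(x'-x^\circ)$ satisfies (2.3).

Third, an inner solver approximates $T_1$ with the same factor. Given $z$ and a guess $t$ for $T_1z$, start the solver at $x^\circ=\frac12H_1^{-1}K_1^T(z-t)$ and return $\tilde t=z-2K_1\tilde x$. The vector $2K_1(x^\circ-\bar x)$ is the orthogonal projection of $T_1z-t$ onto the range of $K_1$. Therefore $\|\tilde t-T_1z\|\le q\|t-T_1z\|$. The map $T_2$ is treated likewise. This conversion needs one linear solve with the fixed matrix $H_i$, which is trivial for PDM1 and ADM1.

Accordingly, a *solver for a map $T$* is any procedure that, given $(z,t)$, returns $\tilde t$ with

$$\|\tilde t-Tz\|\le q\,\|t-Tz\|. \tag{2.4}$$

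We have a solver for $T=T_2T_1$ in the parallel methods, with $q$ the larger of the two inner factors. We also have one in the alternating methods when one sub-VI, which we label as the first, is solved exactly. Alternating methods with two inexact sub-VIs are treated in Section 3.3.

Now let $T$ be any $\rho$-Lipschitz map with a fixed point, where $0<\rho\le1$. For (1.1) one can always take $\rho=1$. Let the $k$th call have a known factor $q_k\in[0,1)$, and put

$$\sigma_k=\frac{\rho+q_k}{1+\rho q_k},\quad \theta_k=\frac{q_k}{1+\rho q_k},\quad \gamma_k=\frac{\sqrt{1-q_k^2}}{1+\rho q_k},\quad \pi_k=\prod_{j<k}\sigma_j,\quad M_k=1+\rho^2\sum_{j<k}\gamma_j^2\pi_j^2.$$

Since $1-\sigma_k^2=(1-\rho^2)\gamma_k^2$, we have

$$M_N=1+\sum_{k<N}\frac{1-q_k}{1+q_k}\quad(\rho=1),\qquad M_N=\frac{1-\rho^2\pi_N^2}{1-\rho^2}\quad(\rho<1). \tag{2.5}$$

In both cases, $\mathcal E_N=\pi_N(1+\rho\pi_N)/M_N$.

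**Algorithm 1: the anchored scheme with one solver**

*Step 0.* Choose $z^0$. Set $Y_0=P_0=0$ and $k=0$.

*Step 1.* Compute
$$\mu_k=M_k-\rho\theta_k\pi_k^2,\qquad Z_k=Y_k-\theta_kP_k,\qquad z^k=z^0+Z_k/\mu_k.$$

*Step 2.* Call the solver at $z^k$ with the guess $t^k=z^k+\sigma_kP_k/\mu_k$. From its answer $\tilde t^k$, form $Q_k=\mu_k(\tilde t^k-z^k)$.

*Step 3.* Set
$$P_{k+1}=\sigma_kQ_k,\qquad Y_{k+1}=Z_k+\frac{Q_k}{1+\rho q_k}.$$
The current output is $\hat z^{k+1}=z^0+Y_{k+1}/M_{k+1}$. Increase $k$ by one and return to Step 1.

Here $\mu_k>0$, because $M_k\ge1\ge\pi_k$ and $\rho\theta_k<1$. The algorithm does not need the total number of calls in advance.

## 3 The optimal strategies for using the inner solvers

We read $\|0\|^2/0$ as $0$; a zero denominator will occur only with a zero numerator. We repeatedly use the identity

$$\frac{\|u\|^2}{a}+\frac{\|v\|^2}{c}=\frac{\|u+v\|^2}{a+c}+\frac{\|av-cu\|^2}{ac(a+c)}. \tag{3.1}$$

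It holds for $a,c>0$, and also when $a=0$, $u=0$ and $c>0$.

For a $\rho$-Lipschitz map $T$ and $\mu>0$, define

$$W(Z,\mu)=\mu\,T(Z/\mu),\qquad \Psi(Z,\mu)=\frac{\|W(Z,\mu)\|^2-\rho^2\|Z\|^2}{\mu}.$$

**Lemma 3.1** *Let $\mu'>\mu>0$. Let $W,\Psi$ and $W',\Psi'$ be the values at $(Z,\mu)$ and $(Z',\mu')$, respectively. Then*

$$\|W'-W\|^2-\rho^2\|Z'-Z\|^2\le(\mu'-\mu)(\Psi'-\Psi).$$

**Proof.** For any vectors $p,p'$,

$$\|\mu'p'-\mu p\|^2=\mu\mu'\|p'-p\|^2+(\mu'-\mu)(\mu'\|p'\|^2-\mu\|p\|^2).$$

Apply this to $W/\mu,W'/\mu'$ and to $Z/\mu,Z'/\mu'$, and use the Lipschitz inequality. □

### 3.1 The upper bound for one solver

**Theorem 3.2** *Let $T$ be $\rho$-Lipschitz, $0<\rho\le1$, with a fixed point $z^*$ satisfying $\|z^0-z^*\|\le D$. If the $k$th call satisfies (2.4) with factor $q_k$, then Algorithm 1 gives*

$$\|T\hat z^N-\hat z^N\|\le\mathcal E_ND\qquad\text{for every }N\ge1.$$

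**Proof.** Translate so that $z^0=0$. Define

$$G_k(\theta)=\pi_k^2\Psi-\frac{\|W-Y_k\|^2}{1-\rho\theta}-\rho\theta\|P_k\|^2,$$

where $W$ and $\Psi$ are evaluated at $(Y_k-\theta P_k,\ M_k-\rho\theta\pi_k^2)$. Since $Y_0=P_0=0$, we have $G_0(\theta_0)=0$. We show that nonnegativity is preserved by a call and by the move to the next point.

*The call.* Let $\theta_k'=1/(\rho+q_k)$. By Step 3 and the identity $\theta_k'\sigma_k^2-\theta_k=\rho\gamma_k^2$,

$$Y_{k+1}-\theta_k'P_{k+1}=Z_k,\qquad M_{k+1}-\rho\theta_k'\pi_{k+1}^2=\mu_k.$$

Thus $G_k(\theta_k)$ and $G_{k+1}(\theta_k')$ both refer to the point $(Z_k,\mu_k)$. Denote the values there by $W_k,\Psi_k$, and put

$$R_k=W_k-Z_k=\mu_k(Tz^k-z^k).$$

We have $W_k-Y_k=R_k-\theta_kP_k$ and $W_k-Y_{k+1}=R_k-\theta_k'\sigma_kQ_k$. Expanding the squares gives

$$G_k(\theta_k)=\pi_k^2\Psi_k-\sigma_k^{-1}\big(\rho\|R_k\|^2+q_k\|R_k-\sigma_kP_k\|^2\big), \tag{3.2}$$

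$$G_{k+1}(\theta_k')=\sigma_k^2\pi_k^2\Psi_k-\sigma_k\big(\rho\|R_k\|^2+\|R_k-Q_k\|^2/q_k\big).$$

Condition (2.4) states that $\|R_k-Q_k\|\le q_k\|R_k-\sigma_kP_k\|$. Hence

$$G_{k+1}(\theta_k')\ge\sigma_k^2\,G_k(\theta_k). \tag{3.3}$$

*The move.* Let $0\le\theta<\theta_k'$, and let $W,\Psi$ be the values in $G_{k+1}(\theta)$. Put

$$a=1-\rho\theta_k',\qquad c=\rho(\theta_k'-\theta),\qquad u=W_k-Y_{k+1},\qquad v=W-W_k.$$

Passing from $\theta_k'$ to $\theta$ increases $\mu$ by $c\pi_{k+1}^2$ and $Z$ by $(c/\rho)P_{k+1}$. Lemma 3.1 therefore gives

$$\pi_{k+1}^2(\Psi-\Psi_k)\ge\frac{\|v\|^2}{c}-c\|P_{k+1}\|^2.$$

Since $a+c=1-\rho\theta$, identity (3.1) yields

$$G_{k+1}(\theta)\ge G_{k+1}(\theta_k')+\frac{\|av-cu\|^2}{ac(a+c)}. \tag{3.4}$$

We have $\theta_{k+1}<\theta_k'$, because $q_kq_{k+1}<1$. By induction, (3.3) and (3.4) give $G_k(\theta_k)\ge0$ for all $k$, and then $G_N(0)\ge0$.

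*The output.* Write $z=\hat z^N$ and $p=Tz-z$. The inequality $G_N(0)\ge0$ reads

$$M_N\|p\|^2\le\pi_N^2\big(\|Tz\|^2-\rho^2\|z\|^2\big). \tag{3.5}$$

If $\rho=1$, then $\pi_N=1$. The inequality $\|Tz-z^*\|\le\|z-z^*\|$ bounds the right-hand side of (3.5) by $2\langle p,z^*\rangle$. Hence $\|p\|\le2D/M_N$.

If $\rho<1$, we use the identity

$$(1-\rho^2)(\|u\|^2-\rho^2\|v\|^2)=\|u-\rho^2v\|^2-\rho^2\|u-v\|^2.$$

With $(u,v)=(Tz,z)$, it turns (3.5) and (2.5) into $\|Tz-\rho^2z\|\ge\|p\|/\pi_N$. With $(u,v)=(Tz-z^*,z-z^*)$, it gives $\|Tz-\rho^2z-(1-\rho^2)z^*\|\le\rho\|p\|$. Therefore $(1/\pi_N-\rho)\|p\|\le(1-\rho^2)D$, as claimed. □

### 3.2 The lower bound for one solver

A *deterministic method* chooses each pair $(z^k,t^k)$, and its final output, as arbitrary functions of its initial point and the earlier answers. It may know $\rho$, $D$, $N$ and all the factors. It need not stay in the span of the answers.

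**Theorem 3.3** *Let $0<\rho\le1$, $q_0,\dots,q_{N-1}\in[0,1)$, $D>0$ and $n\ge3N+2$. For every deterministic method making $N$ calls, there are an affine $\rho$-Lipschitz map $T$ on $\mathbb R^n$, with a fixed point at distance $D$ from the initial point, and answers satisfying (2.4) with factors $q_k$, such that the output $z$ satisfies*

$$\|Tz-z\|\ge\mathcal E_ND.$$

**Proof.** Take the initial point to be $0$. Let $e_1,\dots,e_{N+1}$ be the standard basis of $\mathbb R^{N+1}$, let $\mathcal F_k=\operatorname{span}(e_1,\dots,e_k)$, and put $c_k=\sqrt{1-q_k^2}$. Starting from $\tau_N=e_{N+1}$, define

$$\tau_k=c_ke_{k+1}+q_k\tau_{k+1},\qquad \phi_{k+1}=-q_ke_{k+1}+c_k\tau_{k+1}\qquad(k=N-1,\dots,0). \tag{3.6}$$

Each step rotates an orthonormal pair, so $\tau_0,\phi_1,\dots,\phi_N$ is an orthonormal basis. Moreover, $\operatorname{span}(\tau_0,\phi_1,\dots,\phi_k)=\mathcal F_k+\mathbb R\tau_k$. For $k<N$, every $p$ in this span satisfies

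$$\operatorname{dist}(p,\mathcal F_{k+1})=q_k\operatorname{dist}(p,\mathcal F_k). \tag{3.7}$$

Consider the $\rho$-Lipschitz map

$$\hat Tz=\tau_0+\rho\Big(\sum_{j=1}^Nz_j\phi_j-z_{N+1}\tau_0\Big).$$

*A fixed point.* From (3.6),

$$\tau_k+\rho\gamma_k\phi_{k+1}=\gamma_ke_{k+1}+\sigma_k\tau_{k+1}.$$

Multiplying by $\pi_k$ and summing gives

$$\zeta:=\sum_{k<N}\gamma_k\pi_ke_{k+1}+\pi_Ne_{N+1}=\tau_0+\rho\sum_{k<N}\gamma_k\pi_k\phi_{k+1}.$$

The right-hand side shows that $\|\zeta\|^2=M_N$. It also shows that $z^*=\zeta/(1+\rho\pi_N)$ is a fixed point of $\hat T$.

*The residual on $\mathcal F_N$.* Let

$$\ell=\sum_{k<N}\rho\gamma_k\frac{\pi_N}{\pi_{k+1}}e_{k+1}+e_{N+1}.$$

Backward induction in (3.6) gives $\langle\ell,\tau_k\rangle=\pi_N/\pi_k$ and $\rho\langle\ell,\phi_j\rangle=\langle\ell,e_j\rangle$. Hence $\langle\ell,\hat Tz-z\rangle=\pi_N$ for all $z\in\mathcal F_N$.

The number $\|\ell\|^2$ is the quantity $M_N$ for the reversed sequence $q_{N-1},\dots,q_0$. By (2.5), this quantity does not depend on the order. Thus

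$$\|\hat Tz-z\|\ge\frac{\pi_N}{\sqrt{M_N}}=\mathcal E_N\|z^*\|\qquad(z\in\mathcal F_N). \tag{3.8}$$

Rescale the constant term of $\hat T$ so that $\|z^*\|=D$. The residual on $\mathcal F_N$ is then at least $\mathcal E_ND$.

*The answers.* We take $T=U\hat TU^T$, where $U$ has $N+1$ orthonormal columns that are chosen during the run. When the method submits $(z^k,t^k)$, choose column $k+1$ orthogonal to the earlier columns and to all vectors submitted so far. Choose the last column in the same way, and also orthogonal to the output. This is possible because $n\ge3N+2$.

Then $U^Tz^k$ and $U^Tt^k$ lie in $\mathcal F_k$ and are determined at the time of the call. Put $p=\hat TU^Tz^k$, and answer $\tilde t^k=U\Pi p$, where $\Pi$ is the orthogonal projection onto $\mathcal F_{k+1}$. This answer uses only columns already chosen. By (3.7),

$$\|\tilde t^k-Tz^k\|=q_k\operatorname{dist}(p,\mathcal F_k)\le q_k\|U^Tt^k-p\|\le q_k\|t^k-Tz^k\|.$$

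So the answers are admissible. The output $z$ has $U^Tz\in\mathcal F_N$, and therefore

$$\|Tz-z\|\ge\|\hat TU^Tz-U^Tz\|\ge\mathcal E_ND.$$

Finally, $Uz^*$ is a fixed point of $T$ of norm $D$. □

**Remark 3.4** The worst case is an instance of (1.1) with the sub-VIs of the classical alternating direction method. Take $A=B=H_1=H_2=I$, $\beta=1$ and $b=0$. Then $T_i=I-2(I+F_i)^{-1}$, and a solver for $T_i$ is equivalent to an inner solver. Every nonexpansive map has this form [22]. If the map is affine, then $F_i$ is an affine monotone mapping plus the normal cone of an affine subspace. With $f=0$ and $\mathcal X=\mathbb R^n$ we have $T_1=-I$, so $T$ can be any affine nonexpansive map.

We do not claim the lower bound for each fixed choice of $A,B,H_1,H_2$. Nor does it cover methods that vary $H_i$ or obtain further information, such as values of $g$.

**Corollary 3.5** *Let $\rho=1$ and $0<\varepsilon<2D$, and suppose that one inner iteration is a solver with factor $q$. In the setting of Theorems 3.2 and 3.3, the least number of inner iterations that guarantees a residual of at most $\varepsilon$ in all dimensions is*

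$$\left\lceil\frac{1+q}{1-q}\Big(\frac{2D}{\varepsilon}-1\Big)\right\rceil.$$

*It is attained with one inner iteration per outer iteration.*

**Proof.** Apply both theorems with $q_k\equiv q$. A longer inner loop is a sequence of calls with the same $z$, so Theorem 3.3 covers it. □

### 3.3 Two solvers in the parallel and the alternating order

Now let $T_1$ and $T_2$ be nonexpansive, each with its own solver. The factors are constant and are denoted by $q_1,q_2$, so the subscript refers to the block in this subsection.

A *round* consists of one call of each solver. In the *parallel* order, both queries are fixed before either answer is received. In the *alternating* order, the query to $T_2$ may depend on the answer for $T_1$. Put $\chi=0$ in the first case and $\chi=1$ in the second, and let

$$L_i=\frac{1+q_i}{1-q_i},\qquad d=L_1+L_2-\chi.$$

A method outputs a pair $(z,w)$, which we assess by

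$$\operatorname{res}(z,w)=\|T_1z-w\|+\|T_2w-z\|.$$

This quantity bounds $\|T_2T_1z-z\|$. After translating $z$ and $w$ separately, the initial pair is $(0,0)$. We assume that there is a pair with

$$w^*=T_1z^*,\qquad z^*=T_2w^*,\qquad \max\{\|z^*\|,\|w^*\|\}\le D. \tag{3.9}$$

**Algorithm 2: the anchored scheme with two solvers**

Set $Y_{i,0}=P_{i,0}=0$. For $k=0,1,\dots$ and $i=1,2$, use the inputs

$$Z_{1,k}=Y_{2,k},\qquad Z_{2,k}=Y_{1,k+\chi}.$$

Call solver $i$ at $Z_{i,k}/(k+1)$ with the guess $(Y_{i,k}+P_{i,k})/(k+1)$. From its answer $\tilde t_i^k$, compute

$$P_{i,k+1}=(k+1)\tilde t_i^k-Y_{i,k},\qquad Y_{i,k+1}=Y_{i,k}+P_{i,k+1}/L_i.$$

**Theorem 3.6** *Assume (3.9). Let $z,w$ be the query points and $\tilde t_1,\tilde t_2$ the answers in the $N$th round of Algorithm 2. Then*

$$\operatorname{res}(z,w)\le\frac{2dD}{N},\qquad \operatorname{err}:=\|\tilde t_1-T_1z\|+\|\tilde t_2-T_2w\|\le\frac{dD}{N}.$$

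**Proof.** Fix a block and omit its index. Let $W_k,\Psi_k$ be the values at $(Z_k,k+1)$ with $\rho=1$, and put

$$R_k=W_k-Y_k,\qquad E_k=P_{k+1}-R_k,\qquad V_k=\|R_k\|^2+\|E_k\|^2/q.$$

All quantities with index $-1$ are zero. Let $\delta=R_k-R_{k-1}$, so that $P_k-R_k=E_{k-1}-\delta$. By (2.4) and (3.1),

$$\frac{\|E_k\|^2}{q}+\|P_k-R_k\|^2\le(1+q)\|P_k-R_k\|^2\le\frac{1+q}{q}\|E_{k-1}\|^2+L\|\delta\|^2.$$

Add the identity

$$\|R_k\|^2-\|P_k-R_k\|^2=\|R_{k-1}\|^2-\|E_{k-1}\|^2+2\langle\delta,P_k\rangle$$

and divide by $L$. Since $Y_k-Y_{k-1}=P_k/L$, we obtain

$$\frac{V_k-V_{k-1}}{L}\le\|W_k-W_{k-1}\|^2-\|Y_k-Y_{k-1}\|^2.$$

Lemma 3.1 gives $\|W_k-W_{k-1}\|^2\le\|Z_k-Z_{k-1}\|^2+\Psi_k-\Psi_{k-1}$ for $k\ge1$. For $k=0$ this holds with equality.

Sum over $k\le K=N-1$ and over both blocks. The increments of the inputs cancel those of the $Y_i$, except for one term in the alternating order:

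$$\frac{V_{1,K}}{L_1}-\chi\frac{\|P_{1,N}\|^2}{L_1^2}+\frac{V_{2,K}}{L_2}\le\Psi_{1,K}+\Psi_{2,K}. \tag{3.10}$$

Adding $\|T_1z-w^*\|^2\le\|z-z^*\|^2$ and $\|T_2w-z^*\|^2\le\|w-w^*\|^2$ shows that the right-hand side is at most

$$2N\big(\langle T_1z-w,w^*\rangle+\langle T_2w-z,z^*\rangle\big)\le2ND\operatorname{res}(z,w).$$

For the left-hand side, note that

$$R_{1,K}-\chi P_{1,N}/L_1=N(T_1z-w),\qquad R_{2,K}=N(T_2w-z),\qquad \|E_{1,K}\|+\|E_{2,K}\|=N\operatorname{err}.$$

We always have $V_{i,K}\ge\|R_{i,K}\|^2+\|E_{i,K}\|^2$. For the first block in the alternating order, we use instead the identity

$$\frac{\|R\|^2+\|E\|^2/q}{L}-\frac{\|R+E\|^2}{L^2}=\frac{\|R-(R+E)/L\|^2+\|E\|^2}{L-1}.$$

The denominators $L_1-\chi$ and $L_2$ sum to $d$. By the Cauchy–Schwarz inequality, the left-hand side of (3.10) is at least $N^2(\operatorname{res}^2+\operatorname{err}^2)/d$. Hence

$$(N\operatorname{res}-dD)^2+(N\operatorname{err})^2\le(dD)^2,$$

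which gives both assertions. □

**Theorem 3.7** *Let $N\ge1$, $D>0$, $n\ge6N+6$ and $\bar L=\max\{L_1,L_2\}$. For every deterministic method using $N$ rounds in the given order, there are affine nonexpansive maps $T_1,T_2$ on $\mathbb R^n$ satisfying (3.9), and answers satisfying (2.4) with factors $q_1,q_2$, such that the output satisfies*

$$\operatorname{res}(z,w)\ge\frac{2dD}{N+\bar L}.$$

**Proof.** Work in $\mathbb R^{N+2}$. Let $\tau_k^i,\phi_j^i$ be the vectors (3.6) for the constant factor $q_i$. Put

$$\ell_i=e_1+\dots+e_N+\sqrt{L_i}\,e_{N+1}+\sqrt{\bar L-L_i}\,e_{N+2}.$$

Then $\|\ell_i\|^2=N+\bar L$. Backward induction gives $\langle\ell_i,\tau_k^i\rangle=\sqrt{L_i}$ and $\langle\ell_i,\phi_j^i\rangle=1$.

On $\mathcal F_N$, define

$$\hat T_iz=\sqrt{L_i}\,\tau_0^i+\sum_{j=1}^Nz_j\phi_j^i.$$

In the alternating order, replace the second map by

$$\hat T_2z=\frac{L_2-1+z_1}{\sqrt{L_2}}\,\tau_0^2+\sum_{j=1}^{N-1}z_{j+1}\phi_j^2.$$

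These maps are nonexpansive. With $d_1=L_1$ and $d_2=L_2-\chi$, they satisfy

$$\langle\ell_i,\hat T_iz\rangle=d_i+\sum_{j=1}^Nz_j,\qquad \|\hat T_iz\|^2\le d_i+\|z\|^2\qquad(z\in\mathcal F_N). \tag{3.11}$$

For the modified map, the inequality follows from $(L_2-1+z_1)^2\le L_2(L_2-1+z_1^2)$.

Put $w^*=\ell_1/2$ and $z^*=\ell_2/2$. By (3.11),

$$\|\hat T_1z-w^*\|\le\|z-z^*\|,\qquad \|\hat T_2w-z^*\|\le\|w-w^*\|\qquad(z,w\in\mathcal F_N).$$

Extend $\hat T_1$ affinely to $\mathcal F_N+\mathbb Rz^*$ by $\hat T_1z^*=w^*$. Every vector in this space either lies in $\mathcal F_N$ or is a multiple of some $z-z^*$ with $z\in\mathcal F_N$. The extension is therefore nonexpansive. Compose it with the orthogonal projection onto this space, and treat $\hat T_2$ in the same way. Then (3.9) holds with $D=\frac12\sqrt{N+\bar L}$.

For $z,w\in\mathcal F_N$, (3.11) gives

$$\langle\ell_1,\hat T_1z-w\rangle+\langle\ell_2,\hat T_2w-z\rangle=d.$$

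Hence the residual of such a pair is at least $d/\sqrt{N+\bar L}=2dD/(N+\bar L)$. Any other value of $D$ follows by scaling.

Finally, take $T_1=U_2\hat T_1U_1^T$ and $T_2=U_1\hat T_2U_2^T$, where $U_1$ and $U_2$ each have $N+2$ orthonormal columns. In round $k=0,\dots,N-1$, the answer for $T_1$ fixes column $k+1$ of $U_2$, and the answer for $T_2$ fixes column $k+1$ of $U_1$. Each column is chosen orthogonal to all earlier columns and submitted vectors. The remaining four columns are also chosen orthogonal to the output. This is possible because $n\ge6N+6$.

In these coordinates, both guesses and the input of $\hat T_1$ in round $k$ lie in $\mathcal F_k$, and the input of $\hat T_2$ lies in $\mathcal F_{k+\chi}$. In either order, the exact value of $\hat T_i$ therefore lies in $\mathcal F_k+\mathbb R\tau_k^i$. By (3.7), its projection onto $\mathcal F_{k+1}$ is an admissible answer, as in Theorem 3.3. The output has $U_1^Tz,\,U_2^Tw\in\mathcal F_N$, and passing to coordinates does not increase the residual. □

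By Remark 3.4, these maps also come from an affine instance of (1.1).

### 3.4 Summary

Table 2 collects the results for constant factors. We write $L=(1+q)/(1-q)$ and $\sigma=(\rho+q)/(1+\rho q)$.

**Table 2.** The optimal worst-case residual of deterministic methods after $N$ calls or rounds, in high dimension

| Access | Lower bound | Upper bound |
|---|---|---|
| One solver, $\rho=1$ | $\dfrac{2LD}{N+L}$ | the same |
| One solver, $\rho<1$ | $\dfrac{(1-\rho^2)\sigma^ND}{1-\rho\sigma^N}$ | the same |
| Two solvers, parallel | $\dfrac{2(L_1+L_2)D}{N+\bar L}$ | $\dfrac{2(L_1+L_2)D}{N}$ |
| Two solvers, alternating | $\dfrac{2(L_1+L_2-1)D}{N+\bar L}$ | $\dfrac{2(L_1+L_2-1)D}{N}$ |

The first row relates inexactness to the proximal parameter. For a maximal monotone $F$ and $T=2(I+F/r)^{-1}-I$, the vector $\frac r2(z-Tz)$ belongs to $F(\frac12(z+Tz))$. At $\hat z^N$, its norm is at most $LrD/(N+L)$. To leading order, a solver with factor $q$ thus costs as much as replacing $r$ by $Lr$ in the exact method.

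In the second row,

$$\frac{1+\sigma}{1-\sigma}=\frac{1+\rho}{1-\rho}\cdot\frac{1+q}{1-q},$$

so the inner and outer condition numbers multiply. The last two rows use the same sub-VIs, and their limiting ratio is the advantage of alternating stated in Section 1.

## 4 Convergence

We now show that the outputs of Algorithm 1 converge whenever $\sum_k(1-q_k)=\infty$.

For $\rho<1$ this follows from Theorem 3.2. Indeed, $1-\sigma_k=(1-\rho)(1-q_k)/(1+\rho q_k)$, so $\pi_N\to0$, and $\|z-z^*\|\le\|Tz-z\|/(1-\rho)$ for every $z$.

Let $\rho=1$ from now on. Take $z^0=0$, let $z^*$ be the fixed point nearest to $z^0$, and put $D=\|z^*\|$. With

$$\alpha_k=\frac{1-q_k}{1+q_k}=1-2\theta_k,\qquad \eta_k=\frac{\alpha_k+\alpha_{k+1}}2,$$

the algorithm gives

$$\mu_{k+1}=\mu_k+\eta_k,\qquad Z_{k+1}=Z_k+\eta_kP_{k+1},\qquad Z_0=0. \tag{4.1}$$

We keep the notation $R_k=\mu_k(Tz^k-z^k)$ and define

$$\varepsilon_k=\theta_k(R_{k+1}-R_k)+\eta_k(P_{k+1}-R_k).$$

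**Lemma 4.1** *Algorithm 1 with $\rho=1$ satisfies*

$$\|Tz^k-z^k\|\le\frac{2D}{\mu_k},\qquad \|\tilde t^k-Tz^k\|\le\frac{D}{\mu_k},\qquad \sum_{k=0}^\infty\frac{\|\varepsilon_k\|^2}{\eta_k}\le D^2.$$

**Proof.** Nonexpansiveness gives $\Psi_k\le2\langle R_k,z^*\rangle$. By (3.2),

$$G_k(\theta_k)+\|R_k-z^*\|^2+q_k\|R_k-P_k\|^2\le D^2. \tag{4.2}$$

Since $G_k(\theta_k)\ge0$, we get $\|R_k\|\le2D$ and $\|P_{k+1}-R_k\|\le q_k\|P_k-R_k\|\le D$. These are the first two assertions.

In (3.4) with $\theta=\theta_{k+1}$, we have $a=\theta_k$, $c=\eta_k$, $av-cu=\varepsilon_k$ and $a(a+c)\le1$. Together with (3.3), this gives

$$G_{k+1}(\theta_{k+1})\ge G_k(\theta_k)+\|\varepsilon_k\|^2/\eta_k.$$

Sum over $k$ and use (4.2). □

**Theorem 4.2** *Let $T$ be a nonexpansive map on $\mathbb R^n$ with a fixed point, and let $\sum_k(1-q_k)=\infty$. Then the sequences $z^k$ and $\hat z^k$ of Algorithm 1, with $\rho=1$, converge to the fixed point nearest to $z^0$. For the decomposition methods of Section 2 that provide a solver for $T$, the computed solutions of the sub-VIs converge to the primal part of a solution of (1.1).*

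**Proof.** The hypothesis gives $\mu_k\to\infty$. By Lemma 4.1, the sequences $R_k$, $P_k$ and $\varepsilon_k$ are bounded. By (4.1), $z^k$ is a convex combination of $0,P_1,\dots,P_k$, so it is bounded too. Its cluster points are fixed points, because the residual tends to zero.

Put $X_k=Z_k+\frac12R_k-\mu_kz^*$. Then $\|X_k\|=O(\mu_k)$, and

$$\langle X_k,R_k\rangle=\tfrac12\mu_k^2\big(\|Tz^k-z^*\|^2-\|z^k-z^*\|^2\big)\le0.$$

The fixed points form a closed convex set, so each of them satisfies $\langle z^*,z-z^*\rangle\ge0$. It follows that $\liminf_k\langle X_k,z^*\rangle/\mu_k\ge0$. Consequently,

$$\langle X_k,R_k-z^*\rangle\le o(\mu_k). \tag{4.3}$$

From (4.1) and the definition of $\varepsilon_k$,

$$X_{k+1}-X_k=\frac{\alpha_{k+1}}2(R_k-z^*)+\frac{\alpha_k}2(R_{k+1}-z^*)+\varepsilon_k.$$

These increments are bounded, so $X_k+X_{k+1}$ differs from both $2X_k$ and $2X_{k+1}$ by a bounded vector. Take the inner product of the last identity with $X_k+X_{k+1}$, and use (4.3) for $k$ and $k+1$. This gives

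$$\|X_{k+1}\|^2-\|X_k\|^2\le\eta_k\,o(\mu_k)+O(\mu_k)\|\varepsilon_k\|.$$

We have $\sum_{k<N}\eta_k\le\mu_N$. By Lemma 4.1 and the Cauchy–Schwarz inequality, $\sum_{k<N}\|\varepsilon_k\|\le D\sqrt{\mu_N}$. Summation therefore yields $\|X_N\|^2=o(\mu_N^2)$, that is, $z^N\to z^*$. Since $Y_{k+1}-Z_k$ and $M_{k+1}-\mu_k$ are bounded, $\hat z^N\to z^*$ as well.

For the decomposition methods, the triple $(\bar x,\bar y,\bar\lambda)$ of Lemma 2.1 depends continuously on $z$ and solves (1.1) at $z=z^*$. The error of the computed sub-VI solutions, in the norms given by the $H_i$, is at most $\frac12\|\tilde t^k-Tz^k\|\le D/(2\mu_k)$. This proves the last assertion. □

In particular, the factors may tend to $1$, as in $q_k=1-1/(k+1)$. Conversely, if $\sum_k(1-q_k)<\infty$, then $\mathcal E_N$ has a positive limit. By Theorem 3.3, no deterministic method then has a dimension-free residual guarantee that tends to zero.

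## 5 Conclusions

For deterministic methods that access a nonexpansive map or a contraction only through a contracting solver, the dimension-free complexity is given exactly by (1.2). One scheme attains it for every number of calls. Applied to separable monotone VIs, this scheme covers the parallel methods of [15] and the alternating methods with one exact sub-VI. It needs neither increasing accuracy nor residual vectors, and it converges when $\sum_k(1-q_k)=\infty$.

With two inexact sub-VIs and constant factors, the optimal leading constants show that the worst-case benefit of alternating fades as the inner solves become rougher. Our bounds in that case differ by an additive constant in the number of rounds, and the exact finite-horizon value remains to be found in general.
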